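# Isomorphisms of $\mathcal S$-cones and the asymmetry between primal and dual

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal S$-cone generalizes the SONC and SAGE cones. For a single odd circuit it is a power cone, and hence self-dual. We ask how much of this symmetry survives in general, and what the cone remembers about its support. We determine all linear isomorphisms between $\mathcal S$-cones, allowing real exponents. If one exponent lies in the relative interior of the Newton polytope, the cone determines the support up to affine equivalence. An $\mathcal S$-cone is isomorphic to a dual $\mathcal S$-cone only if it is a direct sum of power cones and half-lines. This rests on a lower bound for the number of auxiliary variables in every second-order, power or exponential cone description of the primal cone. For scaled diagonally dominant $n\times n$ matrices, the bound gives the exact value $n(n-2)$.

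## 1. Introduction

Non-negativity certificates for polynomials and exponential sums form convex cones, whose symmetries matter both for their geometry and for their use in optimization. Sums of squares, for instance, are preserved by affine changes of variables, and they are governed by a homogeneous self-dual cone of matrices. Much less is known about the symmetries of the cones arising from the arithmetic-geometric mean (AM-GM) inequality, namely the SAGE cone of Chandrasekaran and Shah [6] and the SONC cone of Iliman and de Wolff [10].

Katthän, Naumann and Theobald [12] placed both cones in one framework. Given finite disjoint sets $\emptyset\ne\mathcal A\subseteq\mathbb R^n$ and $\mathcal B\subseteq\mathbb N^n\setminus(2\mathbb N)^n$, they consider the functions
$$f(x)=\sum_{\alpha\in\mathcal A}c_\alpha|x|^\alpha+\sum_{\beta\in\mathcal B}c_\beta x^\beta. \tag{1.1}$$

**Definition 1.1.** A function (1.1) is an *AG function* if, after deleting at most one term, it is a non-negative combination of the $|x|^\alpha$, $\alpha\in\mathcal A$. The *$\mathcal S$-cone* $C_{\mathcal S}(\mathcal A,\mathcal B)$ consists of all sums of non-negative AG functions.

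Building on work of Averkov [2] and of Magron and Wang [14], Naumann and Theobald [15] gave second-order representations of rational $\mathcal S$-cones and their duals. Their primal and dual circuit matrices are nearly identical. For a single odd circuit this has a simple reason: the cone is a power cone (see [16]), and power cones are self-dual. For general supports, however, the primal pieces are added while the dual pieces are intersected. Does this difference belong to the presentation or to the cones? More generally, *which linear isomorphisms exist among $\mathcal S$-cones and their duals?*

The closest earlier result is due to Lin, Lindstrom, Lourenço and Pong [13]. They determined the automorphisms of generalized power cones, which covers the case of one odd circuit. Ito and Lourenço [11] treated automorphisms and self-duality of $p$-cones, and four-dimensional cones with large automorphism groups were recently classified in [20]. It is known that the SONC cone is not preserved by all affine changes of variables [7], and its extreme rays and algebraic boundary are described in [12] and [8]. We are not aware of a classification of isomorphisms for general supports.

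We show that every isomorphism of $\mathcal S$-cones permutes and rescales the coefficients, up to one explicit family of shears (Theorem 4.1). As consequences, we recover the support from the cone, find the automorphism group of the SONC cone, identify the homogeneous $\mathcal S$-cones with connected support, and show that the isomorphism problem is equivalent to graph isomorphism.

We then compare the two sides. A dual $\mathcal S$-cone is cut out by power cone constraints without auxiliary variables. For the primal cone we bound the number of auxiliary variables from below, however many constraints of whatever dimension are used (Theorem 5.1). The bound is attained for all univariate supports and for the scaled diagonally dominant matrices used in [1]. It also determines when an $\mathcal S$-cone is isomorphic to a dual one (Theorem 5.3). Earlier bounds in [21, 4] concern second-order representations of a single power cone, and Saunderson [18] used the facial structure of the constraint cones to exclude lifts altogether.

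## 2. Preliminaries

Write $\mathcal T=\mathcal A\cup\mathcal B$. We call the points of $\mathcal A$ *even* and those of $\mathcal B$ *odd*. Functions are identified with their coefficient vectors in $\mathbb R^{\mathcal T}$, whose unit vectors are denoted by $e_\gamma$. An odd point outside $\operatorname{conv}\mathcal A$ has coefficient zero throughout the $\mathcal S$-cone. We therefore always assume $\mathcal B\subseteq\operatorname{conv}\mathcal A$, call $(\mathcal A,\mathcal B)$ a *support*, and put $C=C_{\mathcal S}(\mathcal A,\mathcal B)$. Primes refer to a second support, possibly in another dimension.

An *isomorphism* of cones is a linear bijection mapping one onto the other. It is *monomial* if it maps each unit vector to a multiple of a unit vector.

### 2.1. Circuits and duality

A *circuit* is a pair $R=(A,\beta)$, where $A\subseteq\mathcal A$ is affinely independent and $\beta\in\mathcal T\setminus A$ lies in the relative interior of $\operatorname{conv}A$. It is even or odd according to its *inner point* $\beta$. The points of $A$ are its *outer points*, and $\bar R=A\cup\{\beta\}$. The circuit is *reduced* if $\mathcal A\cap\operatorname{conv}A\subseteq\bar R$. For circuits $Q$ and $R$, the inclusion $\bar Q\subseteq\bar R$ forces $Q=R$.

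Let $\lambda\in\mathbb R_{>0}^A$ be the barycentric coordinates of $\beta$, and set
$$v^\lambda=\prod_{\alpha\in A}v_\alpha^{\lambda_\alpha},\qquad \Theta_R(c)=\prod_{\alpha\in A}(c_\alpha/\lambda_\alpha)^{\lambda_\alpha},\qquad V_R=\mathbb R^{\bar R}\subseteq\mathbb R^{\mathcal T}.$$
Let $P_R$ be the cone of non-negative functions in $V_R$. We use the following known facts.

**Proposition 2.1** ([12]; see also [15, Propositions 2.2, 2.4 and 4.1]). *A vector $c\in V_R$ lies in $P_R$ if and only if $c_{|A}\ge0$ and*
$$-c_\beta\le\Theta_R(c)\ \ (R\text{ even}),\qquad |c_\beta|\le\Theta_R(c)\ \ (R\text{ odd}). \tag{2.1}$$
*The cone $C$ is closed, and*
$$C=\mathbb R_+^{\mathcal A}+\sum_RP_R,\qquad C^*=\{v: v_{|\mathcal A}\ge0,\ |v_\beta|\le v^\lambda\text{ for all }R\}. \tag{2.2}$$
*In both formulas, $R$ may range over all circuits or only over the reduced ones.*

In particular, $C$ is pointed and full-dimensional, and $C\cap V_R=P_R$.

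### 2.2. Circuit vectors

The *circuit vector* of $R$ is the affine dependence $\nu_R=\sum_{\alpha\in A}\lambda_\alpha e_\alpha-e_\beta$. It has one negative entry and at least two positive entries. Let $W$ be the span of all circuit vectors and $\rho=\dim W$.

For $h\in\mathbb R^{\mathcal T}$, we have $\exp(h)\in C^*$ if and only if $\langle\nu_R,h\rangle\ge0$ for all $R$. By Proposition 2.1 and Farkas' lemma, every circuit vector is a non-negative combination of reduced ones. So the reduced circuit vectors span $W$.

The *components* of the support are the connected components of the hypergraph on $\mathcal T$ formed by the sets $\bar R$ with $R$ reduced. A point in no reduced circuit is *isolated*. Such a point lies in no circuit at all, is even, and contributes a direct summand $\mathbb R_+$ to $C$.

For $z\in\mathbb R^n$, put
$$v(z)=\sum_{\gamma\in\mathcal T}\exp(\langle\gamma,z\rangle)\,e_\gamma\in C^*,\qquad f_R(z)=\sum_{\gamma\in\bar R}(\nu_R)_\gamma\exp(-\langle\gamma,z\rangle)\,e_\gamma\in P_R.$$
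Then $\langle f_R(z),v(z)\rangle=0$. Fix $z_0$ such that the numbers $\langle\gamma,z_0\rangle$, $\gamma\in\mathcal T$, are distinct. A nonzero real exponential sum in one variable has finitely many real zeros. Hence, for every infinite set $I\subseteq\mathbb N$,
$$\operatorname{span}\{v(iz_0):i\in I\}=\mathbb R^{\mathcal T},\qquad\operatorname{span}\{f_R(iz_0):i\in I\}=V_R. \tag{2.3}$$

### 2.3. Conic descriptions

We call a closed pointed convex cone *almost round* if it has only finitely many faces of dimension at least two. Pointed polyhedral cones, second-order cones and the exponential cone are examples.

So is every *power cone* $\{(x,x_0):x\ge0,\ |x_0|\le x^\lambda\}$. Indeed, by the equality case of AM-GM, a boundary point with $x>0$ spans an exposed ray. The other proper faces are orthants, exposed by sums of coordinates. In particular, all faces of a power cone are exposed. The same case distinction shows that each $P_R$ is almost round.

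A *description of $C$ with $k$ auxiliary variables* is a representation
$$C=\{c:\ \exists y\in\mathbb R^k\ \ L_j(c,y)+b_j\in Q_j\text{ for }j=1,\dots,r\} \tag{2.4}$$
with linear maps $L_j$, vectors $b_j$ and almost round cones $Q_j$. Neither $r$ nor the dimensions of the $Q_j$ are restricted.

## 3. Isomorphisms of the cones of non-negative circuit functions

We begin with two circuits $R=(A,\beta)$ and $R'=(A',\beta')$. A *midpoint circuit* is one with $\lambda=(\frac12,\frac12)$, and an *edge* is an odd midpoint circuit. For automorphisms of an odd circuit, the following statement is contained in [13].

**Theorem 3.1.** *Let $\Psi:P_R\to P_{R'}$ be an isomorphism.*

1. *Either both circuits are edges, or $\Psi$ is monomial.*
2. *Suppose that $\Psi e_\gamma=m_\gamma e_{\pi(\gamma)}$ for all $\gamma\in\bar R$. Then $\pi$ preserves parity and carries $\nu_R$ to $\nu_{R'}$. Moreover, $m_\gamma>0$ for even $\gamma$, and $|m_\beta|=m^\lambda$.*

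**Example 3.2.** Let $\mathcal A=\{0,6\}$. The choices $\mathcal B=\{1\}$ and $\mathcal B=\{5\}$ give isomorphic cones. The choice $\mathcal B=\{3\}$ gives an edge, whose cone is not isomorphic to these.

For an edge $R=(\{\alpha,\omega\},\beta)$, identify $P_R$ with the cone of non-negative quadratics $c_\omega+c_\beta x+c_\alpha x^2$. The *shears at $\alpha$* are the automorphisms induced by $x\mapsto x+t$, that is,
$$e_\omega\mapsto e_\omega,\qquad e_\beta\mapsto e_\beta+te_\omega,\qquad e_\alpha\mapsto e_\alpha+2te_\beta+t^2e_\omega. \tag{3.1}$$
Together with the shears at $\omega$, they generate the usual action of $\mathrm{PSL}_2(\mathbb R)$ on binary quadratic forms.

The next lemma shows that only edges have such symmetries. Its proof tests the Lie algebra on complementary pairs, as in [17, 9].

**Lemma 3.3.** *Let $\mathfrak g_R$ be the Lie algebra of $\operatorname{Aut}(P_R)$. A diagonal matrix $\operatorname{diag}(h)$ lies in $\mathfrak g_R$ if and only if $\langle\nu_R,h\rangle=0$. If $R$ is not an edge, all elements of $\mathfrak g_R$ are diagonal.*

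*Proof.* Write $\nu=\nu_R$. If $\langle\nu,h\rangle=0$, then $\exp(t\operatorname{diag}(h))$ preserves (2.1). Conversely, let $X\in\mathfrak g_R$. The function $t\mapsto\langle\exp(tX)f_R(z),v(z)\rangle$ is non-negative and vanishes at $t=0$. Differentiating gives
$$\sum_{\gamma,\delta\in\bar R}X_{\gamma\delta}\,\nu_\delta\exp(\langle\gamma-\delta,z\rangle)=0\qquad\text{for all }z\in\mathbb R^n. \tag{3.2}$$
For diagonal $X$, this proves the first claim.

Suppose that $\gamma-\delta=\gamma'-\delta'\ne0$ for two different pairs in $\bar R$. Then $e_\gamma+e_{\delta'}-e_\delta-e_{\gamma'}$ is an affine dependence in which no terms cancel, so it is a nonzero multiple of $\nu$. By the sign pattern of $\nu$, its entries are $\pm(1,1,-2)$, and $R$ is a midpoint circuit. For all other circuits, the nonzero differences in (3.2) are therefore distinct. Linear independence of exponentials then shows that $X$ is diagonal.

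Finally, let $(\{\alpha,\omega\},\beta)$ be an even midpoint circuit. The only two-dimensional faces of $P_R$ are $\operatorname{cone}(e_\alpha,e_\beta)$ and $\operatorname{cone}(e_\omega,e_\beta)$. The maps $\exp(tX)$ preserve each of these faces and each of their extreme rays, so $X$ is diagonal. ∎

*Proof of Theorem 3.1.* Conjugation by $\Psi$ maps $\mathfrak g_R$ onto $\mathfrak g_{R'}$. The algebra $\mathfrak g_R$ is non-abelian exactly for edges, so either both circuits are edges or neither is. In the latter case, both algebras are diagonal and contain a matrix with distinct diagonal entries, such as $\operatorname{diag}(\langle\gamma,z_0\rangle)$. Their common eigenvectors are thus the multiples of unit vectors, and $\Psi$ is monomial.

For (2), the set $\mathbb Re_\gamma\cap P_R$ is $\mathbb R_+e_\gamma$ for even $\gamma$ and $\{0\}$ for odd $\gamma$. This gives the claims on parity and signs. Comparing the diagonal matrices in the two Lie algebras shows that $\pi$ carries $\nu_R$ to a multiple of $\nu_{R'}$. The sign patterns force $\pi(\beta)=\beta'$, so the factor is $1$. Now (2.1) gives $|m_\beta|=m^\lambda$. ∎

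For edges, we record how an isomorphism can be made monomial. Call $\gamma$ *aligned* if $\Psi e_\gamma$ is a multiple of a unit vector.

**Lemma 3.4.** *Let $R=(\{\alpha,\omega\},\beta)$ and $R'$ be edges, and let $\Psi:P_R\to P_{R'}$ be an isomorphism.*

1. *If $\beta$ is aligned, or if both $\alpha$ and $\omega$ are aligned, then $\Psi$ is monomial.*
2. *If $\omega$ is aligned, then $\Psi\circ u$ is monomial for some shear $u$ at $\alpha$.*
3. *In any case, $\Psi\circ u$ is monomial for some $u\in\mathrm{PSL}_2(\mathbb R)$.*

*Proof.* Since $\Psi$ maps boundary to boundary, it preserves the discriminant $c_\beta^2-4c_\alpha c_\omega$ up to a positive factor. For this form, $e_\alpha$ and $e_\omega$ are isotropic and $e_\beta$ is not. The orthogonal complement of $e_\beta$ is spanned by $e_\alpha$ and $e_\omega$, and it contains no further isotropic line. This proves (1).

The extreme rays of $P_R$ are spanned by $1=e_\omega$ and by the squares $(x+t)^2$, which are the images of $e_\alpha$ under (3.1). In (2), $\Psi e_\omega$ is a multiple of the unit vector of one outer point of $R'$. Choose $u$ so that $\Psi ue_\alpha$ is a multiple of the other, and apply (1). Part (3) follows in the same way, because $\mathrm{PSL}_2(\mathbb R)$ acts doubly transitively on the extreme rays. ∎

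## 4. Isomorphisms of the $\mathcal S$-cone and of its dual

A shear extends to the whole $\mathcal S$-cone if it does not disturb the other reduced circuits. We call $\alpha$ a *leaf* if there is a reduced edge $(\{\alpha,\omega\},\beta)$ such that neither $\alpha$ nor $\beta$ lies in another reduced circuit. Extend the shears at a leaf by fixing all remaining unit vectors. By (2.2), they are automorphisms of $C$.

Let $U$ be the group they generate. Shears belonging to different edges commute, so $U\cong\mathbb R^p\times\mathrm{PSL}_2(\mathbb R)^q$, where $p$ and $q$ count the reduced edges with one leaf and with two leaves.

**Theorem 4.1.** *The isomorphisms $C\to C'$ are exactly the maps $M\circ u$, where $u\in U$ and $Me_\gamma=m_\gamma e_{\pi(\gamma)}$, subject to the following conditions.*

1. *The map $\pi:\mathcal T\to\mathcal T'$ is a bijection with $\pi(\mathcal A)=\mathcal A'$, and the induced permutation of coordinates carries $W$ onto $W'$.*
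2. *All $m_\gamma$ are nonzero, $m_\alpha>0$ for $\alpha\in\mathcal A$, and $(\ln|m_\gamma|)_{\gamma\in\mathcal T}\in W^\perp$.*

*In particular, $C\cong C'$ if and only if a bijection as in (1) exists. The isomorphisms of the dual cones are the inverse transposes of these maps.*

**Example 4.2.** For the support with monomials $1,x_1,x_1^2,x_2,x_2^2$, the exponents of $x_1^2$ and $x_2^2$ are leaves, and $U$ consists of the translations of $(x_1,x_2)$. After adding $x_1x_2$ there are no leaves, and every automorphism is monomial.

The proof starts by recognizing the reduced circuits inside the abstract cone. The first lemma is part of the description of the extreme rays in [12] (see also [8]). We include a short proof.

**Lemma 4.3.** *If $R=(A,\beta)$ is reduced, then each $f_R(z)$ spans an extreme ray of $C$.*

*Proof.* For each $\alpha\in\mathcal A\setminus\operatorname{conv}A$, choose a Euclidean ball $\{q_\alpha\le0\}$ that contains $\operatorname{conv}A$ but not $\alpha$, where $q_\alpha$ is a strictly convex quadratic. Put $\varphi=\sum_\alpha\max\{0,q_\alpha\}$. Let $h_\gamma=\varphi(\gamma)$ for $\gamma\in\mathcal A\cup\{\beta\}$, and $h_\gamma=\varphi(\gamma)-1$ otherwise. Then $h$ vanishes on $\bar R$.

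By convexity, $\langle\nu_Q,h\rangle\ge0$ for every circuit $Q$. The inequality is strict if the inner point of $Q$ lies in $\mathcal B\setminus\{\beta\}$. It is also strict if $Q$ has an outer point $\alpha\notin\operatorname{conv}A$, since the weighted average of $\max\{0,q_\alpha\}$ over the outer points then exceeds both $0$ and the value of $q_\alpha$ at the inner point. In the remaining case, $\bar Q\subseteq\bar R$ because $R$ is reduced, and so $Q=R$.

Let $w_\gamma=\exp(h_\gamma+\langle\gamma,z\rangle)$. Then $w\in C^*$ is positive and satisfies the inequality of every circuit $Q\ne R$ strictly. By AM-GM, $P_Q\cap w^\perp=\{0\}$ for $Q\ne R$, and $P_R\cap w^\perp=\mathbb R_+f_R(z)$. Hence $C\cap w^\perp=\mathbb R_+f_R(z)$. ∎

**Lemma 4.4.** *An isomorphism $\Psi:C\to C'$ induces a bijection $R\mapsto R'$ between the reduced circuits such that $\Psi(V_R)=V_{R'}$ and $\Psi(P_R)=P_{R'}$.*

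*Proof.* Each vector $\Psi f_R(iz_0)$ spans an extreme ray of $C'$. By (2.2), it lies on a coordinate axis or in some $V_{R'}$ with $R'$ reduced. One of these subspaces occurs for infinitely many $i$, and by (2.3) it contains $\Psi(V_R)$. Since $\dim V_R\ge3$, it is of the form $V_{R'}$.

The same argument for $\Psi^{-1}$ gives $V_R\subseteq\Psi^{-1}(V_{R'})\subseteq V_Q$ for some reduced $Q$. Thus $Q=R$ and equality holds. By symmetry, the correspondence is bijective. Finally, $P_R=C\cap V_R$. ∎

*Proof of Theorem 4.1.* We first show that the listed maps are isomorphisms. For fixed $\beta$, consider the vectors in $W$ of the form $\sum_{\alpha\in A}\mu_\alpha e_\alpha-e_\beta$ with $A\subseteq\mathcal A\setminus\{\beta\}$ and $\mu>0$. By Carathéodory's theorem, the circuit vectors are those with inclusion-minimal $A$. So a bijection as in (1) preserves all circuits, their parities and their barycentric coordinates. A scaling as in (2) preserves each inequality (2.1). Hence $M(C)=C'$.

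Conversely, let $\Psi$ be an isomorphism. Using Lemma 4.4, we find three kinds of aligned points.

- If $\gamma$ is isolated, then $\Psi e_\gamma$ spans an extreme ray of $C'$ outside $\sum V_{R'}$. By (2.2), it is a positive multiple of an even unit vector.
- All points of a reduced circuit that is not an edge are aligned, by Theorem 3.1.
- Let $\gamma$ lie in two distinct reduced edges $R$ and $Q$. Two points of an edge, with their parities, determine the third, so $V_R\cap V_Q=\mathbb Re_\gamma$. The image $V_{R'}\cap V_{Q'}$ is a coordinate subspace, so $\gamma$ is aligned.

In particular, every point lying in two reduced circuits is aligned.

It remains to treat a reduced edge $R=(\{\alpha,\omega\},\beta)$. If it has no leaf, then either $\beta$ or both outer points lie in further reduced circuits. By Lemma 3.4(1), all its points are aligned. If $\alpha$ is its only leaf, then $\omega$ lies in a further reduced circuit, and Lemma 3.4(2) applies. If it has two leaves, Lemma 3.4(3) applies.

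These corrections belong to $U$, and they move only unit vectors of points lying in no other reduced circuit. They can therefore be made one after another, and $M=\Psi\circ u^{-1}$ is monomial for some $u\in U$. Applying Theorem 3.1(2) to all reduced circuits yields (1) and (2), since their circuit vectors span $W$. ∎

To make the criterion explicit, we compute $W$ without enumerating circuits. For $\gamma\in\mathcal T$, let $F_\gamma$ be the face of $\operatorname{conv}\mathcal A$ containing $\gamma$ in its relative interior. Let $D(F)$ be the space of affine dependences supported on $\mathcal T\cap F$.

**Lemma 4.5.** $W=\sum_{\gamma\in\mathcal T}D(F_\gamma)$.

*Proof.* A circuit with inner point $\beta$ lies in $F_\beta$, which gives one inclusion.

For the other, let $F=F_\beta$ have positive dimension, and put $A_0=(\mathcal A\cap F)\setminus\{\beta\}$. The affine dependences $\sum_{\alpha\in A_0}\mu_\alpha e_\alpha-e_\beta$ with $\mu\ge0$ form a polytope whose vertices are circuit vectors. This polytope contains a point with $\mu>0$, so it spans the space of all dependences supported on $A_0\cup\{\beta\}$. Every further point of $\mathcal T\cap F$ is odd and is the inner point of a circuit with outer points in $\mathcal A\cap F$. Subtracting multiples of those circuit vectors reduces any element of $D(F)$ to the preceding space. ∎

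**Corollary 4.6.** *Suppose that some point of $\mathcal T$ lies in the relative interior of $\operatorname{conv}\mathcal A$. Then $C\cong C'$ if and only if an affine bijection $\operatorname{aff}\mathcal A\to\operatorname{aff}\mathcal A'$ maps $\mathcal A$ onto $\mathcal A'$ and $\mathcal B$ onto $\mathcal B'$.*

*Proof.* Such a map preserves circuits. For the converse, we may assume $|\mathcal T|>1$. Let $\beta$ be the interior point and take $\pi$ from Theorem 4.1. By Lemma 4.5, $W$ contains a dependence expressing $\beta$ as a strictly positive combination of $\mathcal A\setminus\{\beta\}$. Hence $\pi(\beta)$ is an interior point as well. Both $W$ and $W'$ therefore consist of all affine dependences, and so $\pi$ extends to an affine bijection. ∎

Some hypothesis is needed here. Two opposite sides of a square and two opposite sides of a tetrahedron, each with odd midpoints, both give the direct sum of two second-order cones.

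**Corollary 4.7.** *Let $n\ge2$, $d\ge1$ and $(n,d)\ne(2,1)$. The automorphism group of the cone of SONC forms of degree $2d$ in $n$ variables is*
$$\big(\mathbb R_{>0}^n\times\{\pm1\}^{\mathcal B}\big)\rtimes S_n .$$
*It acts by scaling the variables, changing the signs of individual odd coefficients, and permuting the variables.*

*Proof.* Here $\mathcal T$ consists of the lattice points of a simplex, and $\mathcal A=\mathcal T\cap(2\mathbb N)^n$. The circuits whose outer points are vertices span all affine dependences. So $W^\perp$ consists of the linear functions on $\mathcal T$, and $\pi$ is a symmetry of the simplex.

If $\alpha$ were a leaf with inner point $\beta$, then $2e_\alpha+e_\beta\in W^\perp$ would be a non-negative linear function that is nonzero at only two points. But a nonzero non-negative linear function is positive on all $\gamma$ with $\gamma_i>0$, for some $i$. There are $\binom{n+2d-2}{n-1}\ge3$ such points. Hence $U$ is trivial. ∎

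For a graph $G$, let $C_G$ be the $\mathcal S$-cone with monomials $x_i^2$ for $i\in V(G)$ and $x_ix_j$ for $ij\in E(G)$. Its circuits are the edges of $G$. It is the cone of sums of positive semidefinite matrices supported on single vertices or edges, that is, of scaled diagonally dominant matrices with pattern $G$ (see [1]).

**Corollary 4.8.** *Deciding whether two rational supports have isomorphic $\mathcal S$-cones is polynomial-time equivalent to graph isomorphism.*

*Proof.* By Theorem 4.1, $C_G\cong C_{G'}$ if and only if $G\cong G'$.

Conversely, Lemma 4.5 and linear programming give the matrix of the orthogonal projection onto $W$ in polynomial time. A bijection carries $W$ onto $W'$ exactly when it carries one projection matrix to the other. With parities as vertex colors, this is an isomorphism problem for colored complete graphs, which reduces to graph isomorphism. This last step is the standard method for polyhedra, see [5]. ∎

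The dimension of $\operatorname{Aut}(C)$ equals the number of independent bilinear equations satisfied by all complementary pairs in $C\times C^*$. The cone is called *perfect* if this number is at least $\dim C$ [9]. We call a connected support a *star* if its reduced circuits are edges that share one outer point and are otherwise disjoint. A single point and a single edge count as stars.

**Corollary 4.9.** *If the support has $\ell$ leaves, then*
$$\dim\operatorname{Aut}(C)=|\mathcal T|-\rho+\ell.$$
*For a connected support, $C$ is homogeneous if and only if it is perfect, and this holds if and only if the support is a star.*

*Proof.* The monomial automorphisms form a group of dimension $|\mathcal T|-\rho$. The group $U$ has dimension $p+3q$, and their intersection has dimension $q$. Since $\ell=p+2q$, the formula follows.

Let the support be connected and not a single edge, so that $q=0$. The $\ell$ edges with a leaf have linearly independent circuit vectors. Every other reduced circuit vector vanishes at their inner points, and so lies outside their span. Thus $\ell\le\rho$, with equality only if every reduced circuit is an edge with a leaf. By connectedness, perfect cones therefore come from stars.

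For a star, $C$ is the cone of non-negative polynomials $c_0+\sum_i(b_ix_i+c_ix_i^2)$. Completing squares and rescaling maps any interior point to $1+\sum_ix_i^2$, so $C$ is homogeneous. Finally, homogeneous cones are perfect for reasons of dimension. ∎

The cones of stars are the known homogeneous cones of positive semidefinite arrow matrices. The star with two edges gives Vinberg's five-dimensional example, see [19].

## 5. A comparison of primal and dual $\mathcal S$-cones

By (2.2), dual $\mathcal S$-cones have descriptions without auxiliary variables. The goal of this section is to show that the primal cones behave differently. Isolated points can be removed by setting their coefficients to zero, which changes neither the circuits nor the number $k$ in (2.4).

**Theorem 5.1.** *Suppose that the support has no isolated points and has $\kappa$ components. Then every description (2.4) of $C$ satisfies*
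$$k\ \ge\ \max\{\,\rho-\kappa,\ 3\rho-|\mathcal T|\,\}.$$

Before the proof, we note two families for which the bound is attained.

**Corollary 5.2.** *The minimum number of auxiliary variables in a description (2.4) is*

1. *$2|\mathcal T|-6$ for every univariate support with $|\mathcal T|\ge3$;*
2. *$2|E(G)|-|V(G)|$ for $C_G$, if $G$ has no isolated vertices.*

*In (2), the minimum is attained with second-order cones. For scaled diagonally dominant $n\times n$ matrices with $n\ge2$, it equals $n(n-2)$.*

*Proof.* In (1), every point except the two endpoints is the inner point of exactly one reduced circuit. By Lemma 4.5, $\rho=|\mathcal T|-2$ and no point is isolated. In (2), $\rho=|E(G)|$. In both cases there are exactly $\rho$ reduced circuits, each with three points. Writing $C$ as the image of $\bigoplus_RP_R$ under summation therefore uses $3\rho-|\mathcal T|$ auxiliary variables. By Theorem 5.1, this is optimal. ∎

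The idea of the proof is that the face of $C$ exposed by $v(z)$ has dimension at least $\rho$ and moves with $z$, while each constraint can account for only one moving dimension.

*Proof of Theorem 5.1.* Let $\widehat C$ be the set of feasible pairs $x=(c,y)$, and let $\operatorname{pr}(c,y)=c$. After translating $y$, we may assume $0\in\widehat C$, so $b_j\in Q_j$. Put $E=\operatorname{span}\widehat C$ and $N=E\cap\ker\operatorname{pr}$. Then
$$\dim N\le k,\qquad\dim E=|\mathcal T|+\dim N.$$
Replace $Q_j$ by its smallest face containing $L_j(\widehat C)+b_j$, regarded within its linear span. These faces are almost round, and a relative interior point of $\widehat C$ is now strictly feasible on $E$.

*Step 1: few multipliers suffice.* Fix $z$ and write $v=v(z)$. The functional $v\circ\operatorname{pr}$ has minimum $0$ on $\widehat C$. By conic duality [3], there are $u_j\in Q_j^*$ with $\langle u_j,b_j\rangle=0$ and
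$$v\circ\operatorname{pr}=\sum_jg_j\ \text{ on }E,\qquad g_j(x)=\langle u_j,L_jx\rangle. \tag{5.1}$$
Each $g_j$ is non-negative on $\widehat C$.

Suppose that a real linear combination of the $g_j$ vanishes on $N$. Then it equals $w\circ\operatorname{pr}$ for some $w\in\mathbb R^{\mathcal T}$, and (5.1) shows that $v\pm\varepsilon w\in C^*$ for small $\varepsilon>0$. Write $w_\gamma=\theta_\gamma v_\gamma$, and let $R=(A,\beta)$ be a reduced circuit. Pairing with $f_R(z)$ gives $\theta_\beta=\sum_\alpha\lambda_\alpha\theta_\alpha$, while (2.2) gives
$$1+\varepsilon\theta_\beta\le\prod_{\alpha\in A}(1+\varepsilon\theta_\alpha)^{\lambda_\alpha}.$$
So equality holds in AM-GM, and $\theta$ is constant on $\bar R$. Hence $\theta$ is constant on each component.

It follows that the $g_j$ span a space of dimension at most $\dim N+\kappa$. By Carathéodory's theorem for cones, we may choose the multipliers in (5.1) so that at most $k+\kappa$ of them are nonzero.

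*Step 2: fixed and moving faces.* Choose such multipliers $u_{ij}$ for $z=iz_0$, $i\in\mathbb N$. Let $G_{ij}=Q_j\cap u_{ij}^\perp$, which is a face of $Q_j$ containing $b_j$. Only finitely many faces of $Q_j$ are not rays. After restricting $i$ to an infinite subset, each index $j$ is therefore of one of two types:

- *fixed*, if $G_{ij}$ does not depend on $i$;
- *moving*, if the $G_{ij}$ are pairwise distinct extreme rays.

A moving index has $u_{ij}\ne0$, so there are at most $k+\kappa$ moving indices. Define
$$X_i=\{x\in E: L_jx\in\operatorname{span}G_{ij}\text{ for all }j\},\qquad Y=\{x\in X_i: L_jx=0\text{ for all moving }j\}.$$
The space $Y$ does not depend on $i$. By (5.1), $v(iz_0)\circ\operatorname{pr}$ vanishes on $X_i\supseteq Y$. This holds for infinitely many $i$, so (2.3) gives $\operatorname{pr}(Y)=0$.

If $x\in\widehat C$ projects to $f_R(iz_0)$, then all terms of (5.1) vanish at $x$. Thus $L_jx+b_j\in G_{ij}$ for all $j$, and $x\in X_i$. As $R$ varies, the vectors $f_R(iz_0)$ span a diagonal rescaling of $W$. Consequently,
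$$\dim(X_i/Y)\ge\dim\operatorname{pr}(X_i)\ge\rho.$$

*Step 3: counting.* The maps $L_j$ with $j$ moving embed $X_i/Y$ into the direct sum of the lines $\operatorname{span}G_{ij}$. So there are at least $\rho$ moving indices, and $k\ge\rho-\kappa$.

Moreover, for each $i$ there is a set $J$ of $\rho$ moving indices such that $(L_j)_{j\in J}$ maps $X_i$ onto $\bigoplus_{j\in J}\operatorname{span}G_{ij}$. The same set $J$ occurs for three values $i_1,i_2,i_3$. The image of $E$ under $(L_j)_{j\in J}$ then contains
$$\bigoplus_{j\in J}\operatorname{span}\big(G_{i_1j}\cup G_{i_2j}\cup G_{i_3j}\big).$$
Three distinct extreme rays of a pointed cone cannot lie in a plane through the origin, so each summand has dimension three. Hence $|\mathcal T|+k\ge\dim E\ge3\rho$. ∎

We can now answer the first question of the introduction.

**Theorem 5.3.** *For an $\mathcal S$-cone $C$, the following are equivalent.*

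1. *$C$ is self-dual with respect to some inner product.*
2. *$C$ is isomorphic to the dual of some $\mathcal S$-cone.*
3. *$C^*$ is a linear image of some $\mathcal S$-cone, of any dimension.*
4. *$C$ has a description by half-lines, second-order cones and power cones without auxiliary variables.*
5. *The reduced circuits are odd and have pairwise disjoint point sets.*

*In particular, a SAGE cone has these properties only if it is an orthant.*

*Proof.* The implications (1)⇒(2)⇒(3) are immediate. If $C^*=\Lambda(C')$, then $C=\{c:\Lambda^Tc\in(C')^*\}$, and (2.2) gives (4).

Assume (4). If there is no circuit, (5) holds. Otherwise, remove the isolated points. Theorem 5.1 gives $\rho\le\kappa$. Each component contributes at least $1$ to $\rho$, and distinct circuit vectors are not proportional. So each component consists of one reduced circuit $R=(A,\beta)$, and $P_R$ is a direct summand of $C$.

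Suppose that $R$ is even, and let $\alpha\in A$. By (2.1), $e_\alpha$ spans an extreme ray of $P_R$, and hence of $C$. Every $v\in C^*$ with $v_\alpha=0$ also has $v_\beta=0$. Since $e_\beta\in C$, this ray is not exposed. However, all faces of the cones in (4) are exposed, and this property passes to affine preimages and finite intersections. This contradiction proves (5).

Finally, assume (5). Then $C$ is a direct sum of half-lines and cones $P_R$ of odd circuits. Divide each outer coefficient $c_\alpha$ by $\lambda_\alpha$ and keep all other coefficients. By (2.1) and (2.2), this positive definite diagonal map takes $C$ onto $C^*$, which gives (1). ∎

**Remark 5.4.** With primal and dual exchanged, statement (3) always holds. By (2.1) and (2.2), every $\mathcal S$-cone is a linear image of a direct sum of half-lines and power cones. That sum is a dual $\mathcal S$-cone, obtained by placing isolated points and odd circuits in affinely independent subspaces. So every $\mathcal S$-cone is an image of a dual one, whereas a dual $\mathcal S$-cone is an image of a primal one only in case (5).

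## 6. Conclusion and open questions

We have classified $\mathcal S$-cones and their duals up to linear isomorphism. The parities and the span of the circuit vectors form a complete invariant, and the primal and dual families meet only in direct sums of power cones and half-lines.

The exact number of auxiliary variables for general multivariate supports remains open. Theorem 5.1 gives a lower bound that is at most linear in $|\mathcal T|$, while the relative entropy formulation of [6] uses $O(|\mathcal T|^2)$ variables. It would also be interesting to know for which supports the face lattice alone determines the cone. This fails for power cones, whose face lattice does not depend on the weights.
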